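# Parallel Approximate Minimum-Cost Flow on Unit-Capacity, Unit-Length Expanders: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of a theorem of Kyng and Sulser. Consider an undirected graph with $m$ edges of unit capacity and unit length and with conductance at least $\phi$. For every $\varepsilon\in(0,1)$, any feasible demand can be routed exactly, with congestion at most $1+\varepsilon$ and cost at most $1+\varepsilon$ times the optimum, in $\widetilde O(m/(\varepsilon\phi))$ work and $\widetilde O(1/(\varepsilon\phi))$ depth.

The original proof builds on Sherman's theory of area-convexity. Ours analyzes three explicit updates: (i) a classical Euclidean proximal step, (ii) a running maximum on each edge, and (iii) a reset at each vertex whose accumulated error is too large. One potential function bounds the cost and both the $\ell_1$ and the $\ell_\infty$ error. The algorithm is deterministic and needs no inner optimization routine and no search for the optimal value.

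## 1 Introduction: Toward Elementary Parallel Flow Algorithms

Sequential minimum-cost flow can be solved in almost-linear time [3], and a recent preprint gives nearly-linear expected time [14]. Less is known at low depth. Undirected maximum flow and transshipment have $(1+\varepsilon)$-approximations in $\widetilde O(m/\varepsilon)$ work and $\widetilde O(1/\varepsilon)$ depth [5]. Their common generalization is undirected minimum-cost flow. With unit capacities and lengths, it asks for

$$\operatorname{opt}(d)=\min\{\|g\|_1 : Bg=d,\ \|g\|_\infty\le 1\},$$

where $B$ is the incidence matrix and $d$ is the demand. Haeupler et al. [6] obtain almost-linear work and subpolynomial depth on general graphs, but may leave a small fraction of the demand unrouted. Kyng and Sulser [8] route the whole demand on expanders, at the price of a factor $1+\varepsilon$ in congestion and in cost.

### The obstacle: two norms at once

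A first-order method leaves a residual $Bf-d$. On an expander, the congestion needed to repair it is governed by $\max_v |(Bf-d)_v|/\deg(v)$, while the cost is governed by $\|Bf-d\|_1$. Both must be controlled together, at rate $1/T$ after $T$ iterations and with only logarithmic dependence on $m$.

### Area-convexity and earlier proofs

Sherman [12] introduced area-convexity to obtain this rate for $\ell_\infty$ regression. The analysis of the underlying box-simplex games was later simplified in [4, 7]. To handle both norms, Kyng and Sulser construct a new regularizer and prove it area-convex by comparing Hessians in the complex Loewner order. They then invoke Sherman's convergence theorem. Its oracle is implemented by alternating minimization, which needs its own convergence proof, a search for a Lagrange multiplier, and evaluations of the Lambert function. An outer binary search locates the optimal cost. We know of no other proof of their theorem.

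### 1.1 Our Contributions

We prove their main theorem without any of these ingredients.

**Theorem 1.1 (Minimum-Cost Flow on Expanders, [8]).** *Suppose we are given $\varepsilon\in(0,1)$, $\phi>0$, an undirected $m$-edge graph with unit capacities, unit lengths and conductance at least $\phi$, and a feasible demand $d$. Then a flow $f$ with*

$$Bf=d,\qquad \|f\|_\infty\le 1+\varepsilon,\qquad \|f\|_1\le(1+\varepsilon)\operatorname{opt}(d)$$

*can be computed deterministically in $\widetilde O(m/(\varepsilon\phi))$ work and $\widetilde O(1/(\varepsilon\phi))$ depth.*

We count arithmetic operations and comparisons at unit cost. The hidden factors are $O(\log^4(m/\varepsilon))$ for work and $O(\log^5(m/\varepsilon))$ for depth. They are polylogarithmic in $m$ under the convention of [8] that inputs are polynomially bounded.

The core of the proof is the following statement, which needs no expansion.

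**Theorem 1.2 (Approximate Routing in Two Norms).** *Given an undirected $m$-edge graph with unit capacities, unit lengths and no isolated vertices, a feasible demand $d$, and parameters $\lambda\ge1$ and $\delta\in(0,1)$, one can compute a flow $f$ with $\|f\|_\infty\le1$ such that*

$$|(Bf-d)_v|\le\delta\deg(v)\ \text{ for all }v,\qquad \|f\|_1+\lambda\|Bf-d\|_1\le(1+\lambda\delta)\operatorname{opt}(d).$$

*This takes $O(\delta^{-1}\log^2(m/\delta))$ iterations, each of $O(m)$ work and $O(\log m)$ depth.*

Theorem 1.2 takes the place of the regression theorem for general matrices in [8], which we neither use nor reprove.

**Why do Euclidean steps suffice?** We keep the sum of past residuals in a queue at each vertex. Up to a cost term, a Euclidean proximal step does not increase a weighted quadratic energy, and we are free to choose the weights. When a queue overflows, we empty it and spend the released energy on multiplying the weight of its vertex. That weight then grows exponentially in the amount discarded there. A bound on the sum of the weights therefore limits the discarded amounts both in total and at each vertex.

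**Origins of the ideas.** The proximal step and its one-step inequality (Section 4) are known. We use a weighted form of the backpressure step of Yu and Neely [15], a close relative of the primal-dual method of Chambolle and Pock [2, 10]. Weighting an edge by the dual weights of its endpoints comes from [12, 13], and scaling a vertex by its incident flow parallels the regularizer of [8]. Multiplicative vertex weights appear in [11, 9]. Our edge weights resemble iteratively reweighted least squares and the growing capacities of congestion balancing [1]. The reduction in Section 3 follows the plan of [8, 11], and its routing lemma is folklore. Our contribution is the rule for changing the weights and its analysis in Section 5.

### 1.2 Organization of the Remaining Paper

Section 2 fixes notation. Section 3 deduces Theorem 1.1 from Theorem 1.2. Section 4 reviews the proximal step, with proof, and Section 5 uses it to prove Theorem 1.2.

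## 2 Preliminaries

### 2.1 Graphs

The graph $G=(V,E)$ has $m\ge2$ edges and no loops or isolated vertices. We orient its edges arbitrarily, so that a flow is a signed vector $f\in\mathbb R^E$ and $(Bf)_v$ is the net inflow at $v$. A *demand* is a vector $d\in\mathbb R^V$ with sum zero. It is *feasible* if $Bg=d$ for some $g$ with $\|g\|_\infty\le1$. In that case

$$|d_v|\le\deg(v),\qquad \|d\|_1\le2\operatorname{opt}(d),\qquad \operatorname{opt}(d)\le m .$$

Let $\operatorname{vol}(S)=\sum_{v\in S}\deg(v)$, and let $\partial S$ be the set of edges with exactly one endpoint in $S$. Conductance at least $\phi$ means that $|\partial S|\ge\phi\operatorname{vol}(S)$ whenever $\operatorname{vol}(S)\le m$. A connected graph has conductance between $1/m$ and $1$, so we may take $\phi$ in this range.

**Normalization.** In both theorems we may assume that $\operatorname{opt}(d)\ge1$. The case $d=0$ is trivial, and the assumption holds if $\sigma=\|d\|_1/2\ge1$. Suppose $0<\sigma<1$. An optimal flow is acyclic, so it decomposes into paths of total value $\sigma$ and has congestion at most $\sigma$. Hence $d/\sigma$ is feasible and $1\le\operatorname{opt}(d/\sigma)\le\operatorname{opt}(d)/\sigma$. We solve the problem for $d/\sigma$ and multiply the answer by $\sigma$, which preserves every guarantee.

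### 2.2 Linear Algebra

Given positive edge *widths* $w_e$ and positive vertex *prices* $p_v$, we always write

$$W_v=|d_v|+\sum_{e\ni v}w_e,\qquad q_e=p_u+p_v\quad\text{for }e=uv .$$

These define the Euclidean norms

$$\|z\|_V^2=\sum_v\frac{p_v}{W_v}z_v^2,\qquad \|x\|_E^2=\sum_e\frac{q_e}{w_e}x_e^2 .$$

We write $\langle\cdot,\cdot\rangle_V$ for the inner product of the first. Cauchy–Schwarz gives $(Bx)_v^2\le W_v\sum_{e\ni v}x_e^2/w_e$. Multiplying by $p_v/W_v$ and summing over $v$ yields

$$\|Bx\|_V\le\|x\|_E. \tag{1}$$

## 3 Application: Minimum-Cost Flow on Expanders

Expansion enters through one existence statement. Put $\alpha=\lceil(4/\phi)\log_2(2m)\rceil$.

**Lemma 2.** *Let $G$ have conductance at least $\phi$. Every demand $b$ with $|b_v|\le\deg(v)$ for all $v$ is routed by a flow $h$ with $\|h\|_\infty\le\alpha$ and $\|h\|_1\le\alpha\|b\|_1$. Moreover, $G$ has diameter at most $2\alpha$.*

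*Proof.* Consider the flows $h$ such that $\|h\|_\infty\le2/\phi$, each $(Bh)_v$ lies between $0$ and $b_v$, and $\|h\|_1\le\alpha\|Bh\|_1$. They form a compact set containing $0$. Choose one that maximizes $\|Bh\|_1$. Call a direction of an edge *open* if $h$ sends less than $2/\phi$ in that direction.

If $0<\operatorname{vol}(S)\le m$, at least a quarter of the edges of $\partial S$ are open outward. Otherwise the net outflow from $S$ would exceed $(\frac34-\frac14)\frac2\phi|\partial S|\ge\operatorname{vol}(S)$, contradicting $|(Bh)_v|\le\deg(v)$. So the volume reachable from a vertex along open directions grows by a factor of at least $1+\phi/4$ per step until it exceeds $m$. This takes at most $\alpha$ steps. The same holds for the volume that can reach a given vertex. Two sets of volume greater than $m$ intersect, so any vertex reaches any other by an open path of at most $2\alpha$ edges. This proves the diameter bound.

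If $Bh\ne b$, there are vertices $u,v$ with $b_u<(Bh)_u\le0$ and $0\le(Bh)_v<b_v$. Send a sufficiently small amount $\theta>0$ along such a path from $u$ to $v$. This raises $\|Bh\|_1$ by $2\theta$ and $\|h\|_1$ by at most $2\alpha\theta$. All three constraints still hold, contradicting maximality. Hence $Bh=b$, and $\|h\|_\infty\le2/\phi\le\alpha$. ∎

To prove the main theorem, we apply Theorem 1.2 repeatedly to the unrouted demand and finish on a spanning tree.

*Proof of Theorem 1.1.* Set

$$\gamma=\varepsilon/4,\qquad \lambda=2\alpha,\qquad \delta=\gamma/\lambda,\qquad J=1+\lceil\log_2m\rceil .$$

**Routing the residuals.** We construct demands $d_0,\dots,d_J$ such that $d_j$ is routed by some flow $g_j$ with $\|g_j\|_\infty\le\gamma^j$. The flows $g_j$ are used only in the analysis. Start with $d_0=d$ and an optimal flow $g_0$.

Given $d_j$, apply Theorem 1.2 to the feasible demand $\gamma^{-j}d_j$. Let $f_j$ be $\gamma^j$ times the output, and let $d_{j+1}=d_j-Bf_j$. Then

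$$\|f_j\|_\infty\le\gamma^j,\qquad |(d_{j+1})_v|\le\delta\gamma^j\deg(v),\qquad \|f_j\|_1+2\alpha\|d_{j+1}\|_1\le(1+\gamma)\|g_j\|_1 .$$

Lemma 2, after scaling, gives a flow $g_{j+1}$ routing $d_{j+1}$ with $\|g_{j+1}\|_\infty\le\alpha\delta\gamma^j\le\gamma^{j+1}$ and $\|g_{j+1}\|_1\le\alpha\|d_{j+1}\|_1$. Since $1+\gamma\le2$, we obtain

$$\|f_j\|_1\le(1+\gamma)\big(\|g_j\|_1-\|g_{j+1}\|_1\big). \tag{2}$$

**Termination.** Let $h$ route $d_J$ on a breadth-first spanning tree. The flow on a tree edge equals the net flow of $g_J$ across the corresponding cut. Its absolute value is therefore at most $m\gamma^J\le\gamma/m$, and so $\|h\|_\infty\le\|h\|_1\le\gamma$.

The flow $f=h+\sum_{j<J}f_j$ routes $d$ exactly. Summing (2) and using $\operatorname{opt}(d)\ge1$, we get

$$\|f\|_\infty\le\gamma+\frac1{1-\gamma}\le1+\varepsilon,\qquad \|f\|_1\le\gamma+(1+\gamma)\operatorname{opt}(d)\le(1+\varepsilon)\operatorname{opt}(d).$$

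**Work and depth.** Since $1/\delta=O(\log m/(\varepsilon\phi))$ and $\phi\ge1/m$, the $J$ calls take $O(\log^4(m/\varepsilon)/(\varepsilon\phi))$ iterations in total. The tree has height at most $2\alpha$, and we compute both the tree and $h$ level by level. Each iteration or level takes $O(m)$ work and $O(\log m)$ depth. ∎

## 4 Proximal Step Review

In this section the widths, the prices and a parameter $\eta>0$ are fixed.

**Definition 3.** Given a flow $f$ and *queues* $z\in\mathbb R^V$, the *proximal step* returns

$$f'=\operatorname*{argmin}_{\|x\|_\infty\le1}F(x),\qquad z'=z+Bf'-d,$$

where $F(x)=\eta\|x\|_1+2\langle z+Bf-d,\ Bx-d\rangle_V+\|x-f\|_E^2$.

The minimization separates over the edges. Completing the square gives

$$y_v=\frac{p_v}{W_v}(z+Bf-d)_v,\qquad a_e=f_e-\frac{w_e}{q_e}(B^\top y)_e,$$

$$f'_e=\operatorname{sign}(a_e)\min\Big\{1,\ \max\Big\{0,\ |a_e|-\frac{\eta w_e}{2q_e}\Big\}\Big\}. \tag{3}$$

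Thus a step takes $O(m)$ work and $O(\log m)$ depth. It satisfies the following standard inequality.

**Lemma 4 (cf. [15]).** *If $Bg=d$ and $\|g\|_\infty\le1$, then*

$$\|z'\|_V^2+\|f'-g\|_E^2+\eta\|f'\|_1\le\|z\|_V^2+\|f-g\|_E^2+\eta\|g\|_1 .$$

*Proof.* The function $F-\|\cdot\|_E^2$ is convex, and $f'$ minimizes $F$ over a convex set containing $g$. Hence

$$F(f')+\|f'-g\|_E^2\le F(g)=\eta\|g\|_1+\|f-g\|_E^2 .$$

Write $r=Bf-d$ and $r'=Bf'-d$. By (1), $\|f'-f\|_E\ge\|r'-r\|_V$, so

$$F(f')-\eta\|f'\|_1\ge2\langle z+r,r'\rangle_V+\|r'-r\|_V^2=\|z'\|_V^2-\|z\|_V^2+\|r\|_V^2 .$$

Combine the two displays and drop $\|r\|_V^2$. ∎

## 5 Joint $\ell_1$/$\ell_\infty$ Control of the Residual

We now let the weights change between steps. Set $\eta=1/(2\lambda)$ and $M=6+6\lceil\ln m\rceil$. Choose a positive integer $T=O(\delta^{-1}\log^2(m/\delta))$ with

$$\delta T\ge2+2M\log_2(4mT). \tag{4}$$

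> **Algorithm 1** (Approximate routing).
>
> Start with $f=0$, $z=0$, all $w_e=1/m$ and all $p_v=1$. Repeat $T$ times:
>
> 1. **Move.** Replace $(f,z)$ by the result of the proximal step.
> 2. **Widen.** For every edge $e$, set $w_e\leftarrow\max\{w_e,|f_e|\}$.
> 3. **Flush.** For every vertex $v$ with $|z_v|>W_v$, set $p_v\leftarrow p_v\Big(1+\dfrac{|z_v|}{2M\deg(v)}\Big)$ and then $z_v\leftarrow0$.
>
> Return the average $\bar f$ of the $T$ flows produced by Move.

The quantities $W$ and $q$ and the two norms always refer to the current $w$ and $p$. By construction, $1/m\le w_e\le1$ and $p_v\ge1$ hold throughout, and $W_v\le2\deg(v)$. Between iterations we also have $|f_e|\le w_e$ and $|z_v|\le W_v$. These bounds limit the effect of a single step.

**Lemma 5.** *After each Move, $|f_e|\le3w_e$ for all $e$ and $|z_v|\le4\deg(v)$ for all $v$.*

*Proof.* Before the step, both $|z_v|$ and $|(Bf-d)_v|$ are at most $W_v$. Hence $|y_v|\le2p_v$ and $|(B^\top y)_e|\le2q_e$. By (3), $|f'_e|\le|a_e|\le3w_e$. Also, $|z'_v|\le W_v+|(Bf'-d)_v|\le4\deg(v)$. ∎

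### 5.1 A Potential Function for Theorem 1.2

Fix an optimal flow $g$, and write $s=\|g\|_1=\operatorname{opt}(d)\in[1,m]$. Define

$$\psi_e=\frac{f_e^2-2f_eg_e}{w_e}+w_e+|g_e|\Big(2+6\ln\frac1{w_e}\Big),$$

$$\Phi=\|z\|_V^2+\sum_eq_e\psi_e+M\sum_v\deg(v)(p_v-1).$$

The first term of $\psi_e$ is $(f_e-g_e)^2/w_e$ with the summand $g_e^2/w_e$ removed. Move does not change that summand, and removing it makes the initial potential small. The other terms of $\psi_e$ pay for widening. Whenever $|f_e|\le w_e$, the definition gives

$$w_e\le\psi_e\le M. \tag{5}$$

**Lemma 6.** *An iteration whose Move produces the flow $f'$ increases $\Phi$ by at most $\eta(s-\|f'\|_1)$.*

*Proof.* We treat the three updates in turn.

**Move.** The difference between $\Phi$ and $\|z\|_V^2+\|f-g\|_E^2$ does not depend on $f$ or $z$. By Lemma 4, $\Phi$ increases by at most $\eta(s-\|f'\|_1)$.

**Widen.** No $W_v$ decreases, so $\|z\|_V^2$ does not increase. Suppose $w_e$ grows to $|f_e|=\rho w_e$. Lemma 5 gives $1<\rho\le3$, so $\ln\rho\ge(\rho-1)/\rho\ge(\rho-1)/3$. The change in $\psi_e$ is at most

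$$-w_e(\rho-1)^2+2|g_e|(\rho-1)-6|g_e|\ln\rho\le0 .$$

**Flush.** Emptying the queue at $v$ lowers $\|z\|_V^2$ by $p_vz_v^2/W_v\ge p_v|z_v|$. The price of $v$ rises by $\Delta=p_v|z_v|/(2M\deg(v))$. Since (5) holds after Widen, each of the other two sums in $\Phi$ rises by at most $M\deg(v)\Delta=p_v|z_v|/2$. So $\Phi$ does not increase. ∎

### 5.2 Proof of Theorem 1.2

Clearly $\|\bar f\|_\infty\le1$, and each iteration has the stated work and depth. Initially $\Phi=2+(4+12\ln m)s\le2Ms$. From now on, $\Phi$, $w$, $W$ and $p$ denote final values. Summing Lemma 6 and using the triangle inequality gives

$$\Phi+\eta T\|\bar f\|_1\le(2M+\eta T)s. \tag{6}$$

On the other hand, (5) and $q_e\ge2$ give

$$\Phi\ge2\sum_ew_e+M\sum_v\deg(v)(p_v-1). \tag{7}$$

**Prices record the residual.** Let $\bar r=B\bar f-d$, and let $Z_v$ be the sum of the values $|z_v|$ discarded by the flushes at $v$. Every Move adds its residual to the queues. So $T\bar r_v$ is the final queue at $v$ plus the signed amounts discarded there, and

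$$T|\bar r_v|\le W_v+Z_v .$$

The price $p_v$ is a product of factors $1+\beta_i$, one per flush, with $\sum_i\beta_i=Z_v/(2M\deg(v))$. By Lemma 5, each $\beta_i$ lies in $[0,1]$. The product is therefore at least $1+\sum_i\beta_i$ and also at least $2^{\sum_i\beta_i}$. Consequently,

$$T|\bar r_v|\le W_v+2M\deg(v)\min\{p_v-1,\ \log_2p_v\}. \tag{8}$$

The two terms of this minimum give the two guarantees.

**The $\ell_\infty$ bound.** By (6) and (7), $M(p_v-1)\le\Phi\le(2M+T)m$, so $p_v\le4mT$. Then (8) and (4) yield

$$|\bar r_v|\le\frac{2+2M\log_2(4mT)}{T}\deg(v)\le\delta\deg(v).$$

**The $\ell_1$ bound.** Summing (8) over $v$ and applying (7), we find

$$T\|\bar r\|_1\le\|d\|_1+2\sum_ew_e+2M\sum_v\deg(v)(p_v-1)\le2s+2\Phi .$$

Since $\lambda=1/(2\eta)$, this says that $\lambda\|\bar r\|_1\le(s+\Phi)/(\eta T)$. Together with (6), it gives

$$\|\bar f\|_1+\lambda\|\bar r\|_1\le\Big(1+\frac{2M+1}{\eta T}\Big)s=\Big(1+\lambda\,\frac{4M+2}{T}\Big)s\le(1+\lambda\delta)s,$$

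where the last step uses (4). This proves Theorem 1.2 and completes the proof of Theorem 1.1. ∎
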